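# THE STRONG CONVERGENCE OF RANDOM RIEMANN SUMS OVER ALL CONVEX PARTITIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Draw $n$ independent uniform points from $[0,1]^d$, $d\ge2$. After looking at them, cut the cube in any way into small convex cells, one for each point. We show that the resulting Riemann sums of an integrable function $f$ converge almost surely to its Lebesgue integral, uniformly over all such partitions, if and only if $\int|f|\log^+|f|<\infty$. In discrimination, the same freedom replaces the bound of Cover and Hart by $(d-1+o(1))L^*\log(1/L^*)$ as the Bayes error $L^*$ tends to 0. This holds for all densities, and the constant $d-1$ is best possible. We also show that $k=o(n)$ disjoint convex sets avoiding the points can cover a volume $(d+o(1))(k/n)\log(n/k)$, and no more.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent with a common nonatomic law $\mu$ on $R^d$. A *convex partition* is a list $\pi=(A_1,\ldots,A_n)$ of disjoint convex Borel sets with $X_i\in A_i$ and $\sum\mu(A_i)=1$. For a Borel function $f\in L^1(\mu)$ with integral $I$, put

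$$I(\pi)=\sum_{i=1}^n f(X_i)\mu(A_i),\qquad J(f,\pi)=\sum_{i=1}^n\int_{A_i}|f(X_i)-f(x)|\,\mu(dx),$$

so that $|I(\pi)-I|\le J(f,\pi)$.

For the nearest neighbor partition, $I(\pi)\to I$ in probability (Stone, 1977). Devroye (1981) obtained almost sure convergence on the line for $f\in L^p(\mu)$, $p>1$. Penrose (2007) proved a strong law in $R^d$ for the nearest neighbor approximation of an arbitrary Borel set.

Devroye's proof for nonatomic $\mu$ uses only that the cell of $X_i$ lies between the two adjacent observations. It therefore covers all convex partitions of the line at once, however they depend on the data and on $f$. We ask whether this remains true in $R^d$: does the strong law need nearest neighbors, or only convex cells?

The earlier results that we know do not decide this. In the random Riemann sums of Kieffer and Stanojević (1982) and Pruss (1996), the partitions are given before the points are drawn. Lugosi and Nobel (1996) and Nobel (1996) allow data-dependent partitions, but require $o(n)$ cells and subexponential combinatorial complexity. Both requirements fail here. The density theorem, which Devroye uses on the line, is false for convex sets in the plane (Busemann and Feller, 1934).

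Let $\Pi_n(\delta)$ be the class of convex partitions in which the cells of diameter greater than $\delta$ have total $\mu$-measure at most $\delta$. A supremum over an empty class is 0. "A.s." means outside a null set, so suprema need not be measurable. Throughout, $d\ge2$ and $Q=[0,1]^d$.

**Theorem 1.** *Let $\mu$ be uniform on $Q$, and let $f\in L^1(\mu)$.*

*(i) If $\int|f|\log^+|f|\,d\mu<\infty$, then*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\pi\in\Pi_n(\delta)}J(f,\pi)=0\quad\text{a.s.}\tag{1}$$

*(ii) Otherwise, for every $\delta>0$,*

$$\limsup_{n\to\infty}\ \sup_{\pi\in\Pi_n(\delta)}|I(\pi)|=\infty\quad\text{a.s.},$$

*even if the cells must cover $Q$ exactly and all have diameter at most $\delta$.*

The proof rests on a count of the ways to place $k$ disjoint convex sets in $Q$. Counting each set separately costs a factor $n^{Ck}$, which is useless when $k$ is proportional to $n$. We reduce the cost to $(Cn/k)^{(d+\varepsilon)k}$. The exponent $d$ is exact, and it yields the sharp constants in sections 3 and 4.

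## 2. PROOFS

We write $|A|$ for volume. The positive constants $c,C$ depend only on $d$ and, when they are present, on $a$ and $\varepsilon$. Ellipsoids are open, $B$ is the unit ball, and $tE$ is the dilate of $E$ about its center. Comparing centers and difference sets shows that, for ellipsoids $E,F$,

$$\alpha E\subset\beta F\quad\text{implies}\quad tE\subset(\beta+t\beta/\alpha)F.\tag{2}$$

Each ellipsoid is uniquely of the form $E=z+TB$, where $T$ is lower triangular with positive diagonal $t_1,\ldots,t_d$. We measure sets of ellipsoids by Lebesgue measure in the coordinates $(z,T)$. The map $x\mapsto z+Tx$ acts on ellipsoids, affinely in these coordinates, with Jacobian

$$\chi(E)=\prod_{j=1}^d t_j^{\,j+1}.$$

It multiplies the value of $\chi$ at every ellipsoid by $\chi(E)$.

We will count an overlapping pair of ellipsoids only from the member with smaller $\chi$. This use of the non-unimodular triangular group was suggested by the theory of the Kunze–Stein phenomenon (Herz, 1970), although no result of that theory is needed.

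**Lemma 1.** *Let $a>d$ and $\kappa=100d$. For $v=\frac12,\frac14,\ldots$ there are finite families $\mathcal N_v$ of ellipsoids of volume $v$ in $Q$ such that:*

*(i) every convex $K\subset Q$ of positive volume satisfies $E\subset K\subset\kappa E$ for some $E\in\bigcup_v\mathcal N_v$;*

*(ii) for $E\in\mathcal N_v$ and $r\ge1$, at most $Cr^a$ members $E'$ of $\mathcal N_v$ have both $\chi(E')\ge\chi(E)$ and $|E\cap E'|\ge v/r$.*

**Proof of Lemma 1.**

Let $O(E)$ be the set of ellipsoids $F$ with $\frac12E\subset F\subset2E$. Its measure is a positive constant times $\chi(E)$. Take for $\mathcal N_v$ a maximal family of ellipsoids of volume $v$ in $Q$ whose sets $O(E)$ are disjoint. For fixed $v$ these sets lie in a bounded region and have measures bounded below, so $\mathcal N_v$ is finite.

By the theorem of John (1948), some ellipsoid $E_0$ satisfies $E_0\subset K\subset2dE_0$. Choose $\rho\in(\frac1{12},\frac16]$ so that $E_1=\rho E_0$ has a volume $v$ of the form $2^{-l}$. By maximality, $O(E_1)$ meets $O(E)$ for some $E\in\mathcal N_v$. Then $\frac12E\subset2E_1$ and $\frac12E_1\subset2E$, and (2) gives

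$$E\subset6E_1\subset K\subset24dE_1\subset\kappa E.$$

This proves (i).

For (ii), apply the triangular affine map that sends $E$ to $B$. The ellipsoids to be counted now satisfy $|E'|=|B|$, $\chi(E')\ge1$ and $|B\cap E'|\ge|B|/r$. Their sets $O(E')$ are disjoint, and each has measure at least $c$. It suffices to bound the measure of their union.

The semi-axes $\sigma_j$ of $E'$ have product 1, and $|B\cap E'|\le2^d\prod\min(1,\sigma_j)$. Hence $\prod\max(1,\sigma_j)\le Cr$. So every $F=z+TB\in O(E')$ satisfies

$$2^{-d}\le\det T\le2^d,\qquad \det M\le Cr^2,\quad\text{where }M=\mathrm{Id}+TT^{\top}.\tag{3}$$

Also, $3F$ contains $E'$ by (2), and therefore meets $B$. Thus $z\in B+3TB\subset4M^{1/2}B$. Given $T$, this confines $z$ to a set of volume at most $Cr$.

We next measure the set of matrices satisfying (3). Write the $j$th column of $T$ as $T_j=t_je_j+y_j$, with $y_j\in\mathrm{span}(e_{j+1},\ldots,e_d)$. Put $M_{d+1}=\mathrm{Id}$ and $M_j=M_{j+1}+T_jT_j^{\top}$. The matrix $M_{j+1}$ acts as the identity on the first $j$ coordinates, so

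$$\rho_j^2:=\frac{\det M_j}{\det M_{j+1}}=1+t_j^2+y_j^{\top}M_{j+1}^{-1}y_j,\qquad \prod_j\rho_j\le Cr.$$

Round each $\rho_j$ up to a power of two, $R_j$. There are at most $C\log^d(2r)$ possible vectors $(R_j)$, and $\prod R_j\le Cr$ for each. Fix such a vector and the diagonal of $T$. Given the later columns, $y_j$ lies in a $(d-j)$-dimensional ellipsoid of volume at most

$$CR_j^{d-j}(\det M_{j+1})^{1/2}\le CR_j^{d-j}R_{j+1}\cdots R_d.$$

The product of these bounds over $j$ is $C\prod R_j^{d-1}\le Cr^{d-1}$.

Finally, $t_j\le Cr$ and (3) give $|\log t_j|\le C\log(2r)$. Since $\prod t_j\le2^d$, passing to logarithmic coordinates shows that the diagonal ranges over a set of measure at most $C\log^d(2r)$. The union of the sets $O(E')$ thus has measure at most $Cr^d\log^{2d}(2r)\le Cr^a$. ∎

The next proof removes an ellipsoid that meets many others, as in the method of Kleitman and Winston (1982). Tomon (2022) applied that method to axis-parallel boxes of equal volume.

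**Lemma 2.** *For $a>d$ and $0<s\le1$,*

$$\sum_{\mathcal P}s^{a\,\#\mathcal P}\le e^{Cs/v},$$

*where $\mathcal P$ runs over the families of pairwise disjoint members of $\mathcal N_v$, including the empty family.*

**Proof of Lemma 2.**

Let $\mathcal A\subset\mathcal N_v$ have $N\ge1$ members. By the Cauchy–Schwarz inequality on $Q$,

$$\sum_{E,E'\in\mathcal A}|E\cap E'|\ge(Nv)^2.$$

The pairs with $\chi(E')\ge\chi(E)$ contribute at least half of the sum. Hence some $E\in\mathcal A$ has

$$\sum_{E'\in\mathcal A:\ \chi(E')\ge\chi(E)}|E\cap E'|\ge Nv^2/2.$$

By Lemma 1(ii), the $i$th largest term here is at most $Cvi^{-1/a}$. If $E$ meets $D$ members of $\mathcal A$, itself included, the sum is therefore at most $CvD^{1-1/a}$. With $b=a/(a-1)$, we obtain

$$D\ge D_N:=c(Nv)^b.$$

Put $x=s^a$, fix $\theta\in(1/b,1)$, and define

$$h_N=x\min\{1,\ C_0(xD_N)^{-\theta}\},\qquad C_0=e\sup_{w\ge1}w^\theta e^{-w^{1-\theta}}\ge1.$$

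The sequence $h_N$ is nonincreasing, and

$$xe^{-(D-1)h_N}\le h_N.\tag{4}$$

This is immediate if $h_N=x$. Otherwise $w=xD_N\ge1$, and the left side is at most $ex\,e^{-w^{1-\theta}}\le C_0xw^{-\theta}=h_N$.

Let $Z(\mathcal A)$ be the sum of $x^{\#\mathcal P}$ over the disjoint subfamilies of $\mathcal A$, and let $H_N=h_1+\cdots+h_N$. We show by induction that $Z(\mathcal A)\le e^{H_N}$, the case $N=0$ being trivial. Separating the families that contain $E$ from those that do not, and using (4), gives

$$Z(\mathcal A)\le e^{H_{N-1}}+xe^{H_{N-D}}\le e^{H_{N-1}}\big(1+xe^{-(D-1)h_N}\big)\le e^{H_N}.$$

Since $b\theta>1$,

$$H_N\le\int_0^\infty x\min\{1,\ C(x(yv)^b)^{-\theta}\}\,dy\le Cx^{1-1/b}/v=Cs/v.\qquad∎$$

In the rest of this section the $X_i$ are uniform on $Q$, and $N(U)$ is the number of $i\le n$ with $X_i\in U$. The marks in the next lemma are needed only in section 3.

**Lemma 3.** *Let $\varepsilon>0$, $0<s\le1$ and $t>0$. Mark each point with probability $s$, independently of everything else. With probability at least $1-e^{-t}$, the following holds simultaneously for all $k$ and all disjoint convex sets $K_1,\ldots,K_k\subset Q$. If $U$ is their union and $j$ of them contain a marked point, then*

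$$n|U|\le\big((d+\varepsilon)k-j\big)\log\frac1s+C\big(k+N(U)+ns+t\big).\tag{5}$$

**Proof of Lemma 3.**

Choose $a>d$ and $0<\gamma<\frac14$ with $a/(1-3\gamma)\le d+\varepsilon$. Fix a grid of cubes of diameter less than $\gamma/d$. If $K$ is convex and $B\subset K\subset\kappa B$, the cubes that meet $(1-\gamma/d)K$ lie in $K$ and have total volume at least $(1-\gamma)|K|$. Taking affine images, we attach to each ellipsoid $E$ a family $\mathcal F(E)$ of at most $C_1$ sets with the following property: every convex $K$ with $E\subset K\subset\kappa E$ contains some $H\in\mathcal F(E)$ with $|H|\ge(1-\gamma)|K|$.

A *code* $\sigma$ is a set of triples $(E,H,\xi)$ such that:

- $E\in\mathcal N_v$ for some $v\ge\kappa^{-d}/n$, and $\xi\in\{0,1\}$;
- $H\in\mathcal F(E)$, $H\subset Q$ and $|H|\ge|E|/2$;
- different triples have disjoint ellipsoids $E$ and disjoint sets $H$.

Let $k'$ be the number of triples, $j'$ the number with $\xi=1$, and $V$ the union of the sets $H$. Let $G_\sigma$ be the event that distinct marked points can be chosen in the $j'$ sets $\kappa E$ with $\xi=1$. Summing over the indices of these points, and using $|V|\le1$, we find

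$$\mathbf E\big(1_{G_\sigma}\gamma^{N(V)}\big)\le\big(1-(1-\gamma)|V|\big)^{n-j'}\prod_{\xi=1}ns\kappa^d|E|\le e^{-(1-\gamma)n|V|}\prod_{\xi=1}ens\kappa^d|E|.$$

Put $C_2=C_1\sup_{y\ge0}(1+e\kappa^dy)e^{-\gamma y/2}$ and

$$W_\sigma=1_{G_\sigma}\,\gamma^{N(V)}\,e^{(1-2\gamma)n|V|}\,s^{ak'-j'}\,C_2^{-k'}.$$

Then

$$\mathbf EW_\sigma\le\prod_{(E,H,\xi)\in\sigma}s^aC_2^{-1}\big(e\kappa^dn|E|\big)^{\xi}e^{-\gamma n|E|/2}.$$

Summing a factor over $H$ and $\xi$ gives at most $s^a$. We now drop the disjointness between ellipsoids of different volumes and apply Lemma 2:

$$\sum_\sigma\mathbf EW_\sigma\le\prod_{v\ge\kappa^{-d}/n}e^{Cs/v}\le e^{Cns}.$$

By Markov's inequality, with probability at least $1-e^{-t}$ every code has $W_\sigma\le e^{Cns+t}$.

Given $K_1,\ldots,K_k$, discard those of volume less than $1/n$. Assign to each remaining set an ellipsoid from Lemma 1(i) and an inner approximation $H$, and let $\xi=1$ if the set contains a marked point. This produces a code for which $G_\sigma$ occurs and

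$$n|V|\ge(1-\gamma)(n|U|-k),\qquad N(V)\le N(U),\qquad ak'-j'\le ak-j.$$

Taking logarithms in the bound on $W_\sigma$ yields

$$(1-3\gamma)n|U|\le(ak-j)\log(1/s)+C\big(k+N(U)+ns+t\big),$$

and (5) follows. ∎

The lower bounds use *slabs*, that is, parts of a box between two parallel hyperplanes. A set is *free* if it contains none of the points under consideration.

**Lemma 4.**

*(i) Let $0<h\le c$ and $0<v\le ch$. There are at least $ch^{-d}$ slabs of $Q$ of volume $v$ whose pairwise intersections have volume at most $Cv^2/h$. For each $z\in Q$, there is such a family of at least $ch^{1-d}$ slabs, all containing $z$.*

*(ii) Let $N$ subsets of $Q$ have volume $v\le\frac12$ and pairwise intersections of volume at most $w$. The probability that none is free of $X_1,\ldots,X_m$ is at most*

$$\frac1{N(1-v)^m}+e^{4mw}-1.$$

*(iii) If $0<\alpha<d$, then with probability tending to 1 some slab of volume $\alpha(\log m)/m$ is free of $X_1,\ldots,X_m$. If $\alpha<d-1$, the same holds for slabs containing $z$, uniformly in $z\in Q$.*

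**Proof of Lemma 4.**

Let $o$ be the center of $Q$. For a unit vector $\theta$ and $|y|\le\frac14$, take the slab of volume $v$ with middle hyperplane $\langle x-o,\theta\rangle=y$. Its width is at most $Cv$, because $Q$ contains the ball of radius $\frac12$ about $o$. Two such slabs whose normal lines make an angle at least $h$ overlap in volume at most $Cv^2/h$.

Fix a maximal set of normal lines with pairwise angles at least $h$. For the first family, use all these normals and all multiples $y$ of $h$ in $[-\frac14,\frac14]$. Parallel slabs are then disjoint. For the second, take $y=\langle z-o,\theta\rangle$. The condition $|y|\le\frac14$ holds on a spherical band of width at least $c$, which contains at least $ch^{1-d}$ of the normals. This proves (i).

In (ii), the number $Z$ of free sets satisfies $\mathbf EZ=N(1-v)^m$ and

$$\mathbf EZ(Z-1)\le N^2(1-2v+w)^m\le(\mathbf EZ)^2e^{4mw}.$$

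Apply Chebyshev's inequality. Part (iii) follows from (i) and (ii) with $h=(\log m)^3/m$. ∎

**Proof of Theorem 1.**

We may intersect all cells with $Q$. Put $\phi(u)=u\log(e/u)$, with $\phi(0)=0$. Apply Lemma 3 with $\varepsilon=1$, $t=3\log n$ and each of the values $s=k/n$, $1\le k\le n$. Any $k$ cells contain exactly $k$ points, and $\log n\le n\phi(k/n)$. By the Borel–Cantelli lemma, a.s. for all large $n$, every convex partition satisfies

$$\sum_{i\in S}|A_i|\le C\phi(\#S/n)\quad\text{for all }S\subset\{1,\ldots,n\}.\tag{6}$$

Let $g\ge0$ and $0<\gamma<1/e$, and let $\mu_n$ be the empirical measure. We use the inequality $\phi(u)\le s+u\log(1/s)$ with $s=\gamma(1+y)^{-2}$. By (6),

$$\sum_ig(X_i)|A_i|\le C\int_0^\infty\phi\big(\mu_n(g>y)\big)\,dy\le C\gamma+C\int g\log\frac{(1+g)^2}{\gamma}\,d\mu_n.\tag{7}$$

Under the assumption of (i), truncation and Lusin's theorem give a continuous $f_0$ such that $g=|f-f_0|$ satisfies $\int g\log((1+g)^2/\gamma)\,d\mu\le\gamma$. In particular $\int g\,d\mu\le\gamma$. If $\omega$ is the modulus of continuity of $f_0$, then for $\pi\in\Pi_n(\delta)$,

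$$J(f,\pi)\le\omega(\delta)+2\delta\|f_0\|_\infty+\int g\,d\mu+\sum_ig(X_i)|A_i|.$$

By (7) and the strong law of large numbers, the left side of (1) is a.s. at most $C\gamma$. This proves (i).

For (ii), cut $Q$ into congruent cubes of diameter at most $\delta$, and fix $\tau\ge4$. Put $v=(\log n)/(4n)$ and $p=(1-v)^{n-1}\sim n^{-1/4}$. Condition on $X_n$. Apply Lemma 4(i) to the cube containing $X_n$, with $h=n^{-1/2}$. For large $n$ it provides $\lceil\tau/p\rceil$ slabs through $X_n$, each of volume $v$, with overlaps $o(1/n)$. By Lemma 4(ii), one of them is free of $X_1,\ldots,X_{n-1}$ with probability at least $1-1/\tau-o(1)$, uniformly in $X_n$.

Suppose that such a slab $S$ is free and that every cube contains a point. Slice every cube parallel to $S$, with one point per slice, so that the slice of $X_n$ contains $S$. For $i<n$, let $W_i(S)$ be the volume of the part of the cube of $X_i$, outside $S$, that extends from $X_i$ to the next of $X_1,\ldots,X_{n-1}$ in that cube on either side, in the order given by the normal to $S$. If there is no next point, it extends to the end of the cube. Then $|A_i|\le W_i(S)$.

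Given that $S$ is free, $X_1,\ldots,X_{n-1}$ are independent and uniform on $Q\setminus S$. Given also $X_i$, each side contributes more than $y$ to $W_i(S)$ with probability at most $(1-y)^{n-2}$. So $W_i(S)$ has conditional mean at most $2/(n-1)$, and

$$\mathbf E\Big(\sum_S1_{[S\text{ free}]}\sum_{i<n}|f(X_i)|W_i(S)\ \Big|\ X_n\Big)\le\lceil\tau/p\rceil\,p\,\frac{2\|f\|_1}{1-v}\le8\tau\|f\|_1.$$

By Markov's inequality, for large $n$ there is an event $G_n$, determined by $X_1,\ldots,X_n$, with $\mathbf P(G_n\mid X_n)\ge1-3/\tau$, on which one of these partitions satisfies

$$|A_n|\ge v,\qquad\sum_{i<n}|f(X_i)||A_i|\le8\tau^2\|f\|_1.$$

The events $F_n=\{|f(X_n)|>\tau^3n/\log n\}$ are independent. Their probabilities have infinite sum, because $\int|f|\log^+|f|\,d\mu=\infty$. Splitting according to the last $F_n$ that occurs, we get, for large $l$,

$$\mathbf P\Big(\bigcup_{n=l}^{m}F_nG_n\Big)\ge\sum_{n=l}^m\mathbf P(F_nG_n)\prod_{i=n+1}^m\mathbf P(F_i^c)\ge\Big(1-\frac3\tau\Big)\mathbf P\Big(\bigcup_{n=l}^mF_n\Big).$$

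Hence $F_nG_n$ occurs infinitely often with probability at least $1-3/\tau$. On $F_nG_n$ we have $|I(\pi)|\ge\tau^3/4-8\tau^2\|f\|_1$. Letting $\tau\to\infty$ proves (ii). ∎

## 3. CONVEX PARTITION RULES

Suppose now that the observations carry labels. The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ in $R^d\times\{0,1\}$, where $X$ has law $\mu$. Let $L^*$ be the Bayes probability of error. A convex partition $\pi$ defines the rule that decides $Y_i$ on $A_i$, and 0 outside the cells. Let $L(\pi)$ be its probability of error given the data.

The partition may depend on the labels. Examples are the nearest neighbor rule and any tree with linear splits that is grown until each leaf holds one observation. For the former, the expected error is asymptotically at most $2L^*(1-L^*)$ (Cover and Hart, 1967; Stone, 1977). The corresponding quantity for the whole class is

$$\bar L=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\pi\in\Pi_n(\delta)}L(\pi).$$

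**Theorem 2.** *Let $\varepsilon>0$.*

*(i) There is a constant $C=C(d,\varepsilon)$ such that, whenever $X$ has a density,*

$$\bar L\le(d-1+\varepsilon)L^*\log\frac1{L^*}+CL^*\quad\text{a.s.}$$

*In particular, $\bar L=0$ a.s. if $L^*=0$.*

*(ii) Let $X$ be uniform on $Q$, and let $Y$ be independent of $X$ with $\mathbf P(Y=1)=u$. For all sufficiently small $u>0$, we have $L^*=u$ and*

$$\bar L\ge(d-1-\varepsilon)L^*\log\frac1{L^*}\quad\text{a.s.}$$

*This lower bound is achieved by trees with linear splits.*

**Proof of Theorem 2.**

Fix $0<\gamma<\frac14$. Approximate the joint density of $(X,Y)$ in $L^1$ by a step density, and then flip the label with probability $\gamma$. This gives a pair $(X',Y')$, coupled so that $\mathbf P((X',Y')\ne(X,Y))\le2\gamma$, with the following structure:

- The law $\mu'$ of $X'$ is a mixture of uniform laws on finitely many disjoint cubes $R$, with weights $p_R>0$.
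- Given $X'\in R$, the label is independent of $X'$. It takes a specified *minority value* with probability $u_R\in[\gamma,\frac12]$.

The Bayes error $L'=\sum p_Ru_R$ of this pair is within $2\gamma$ of $L^*$. Couple the two samples term by term, and mark $X_i'$ when $Y_i'$ is the minority value of its cube.

Let $\pi\in\Pi_n(\delta)$. Let $U_R$ be the union of the cells $A_i\subset R$ for which $Y_i$ is the minority value of $R$. A cell of diameter at most $\delta$ that meets $R$ without lying in it stays within $\delta$ of the boundary of $R$. Comparing the rule with the Bayes rule for $(X',Y')$ therefore gives

$$L(\pi)\le L'+\sum_R\mu'(U_R)+4\gamma+\delta+\beta(\delta),\tag{8}$$

where $\beta(\delta)$ is the $\mu'$-measure of the $\delta$-neighborhood of the boundaries of the cubes. It tends to 0 with $\delta$.

Let $n_R$ be the number of points $X_i'$, $i\le n$, in $R$, and $m_R$ the number of marked ones. Let $e_R$ count the $i\le n$ for which the coupled pairs differ and $X_i$ or $X_i'$ lies in $R$. Almost surely,

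$$n_R/n\to p_R,\qquad m_R/n\to p_Ru_R,\qquad\limsup_n\sum_Re_R/n\le4\gamma.$$

Suppose that $U_R$ consists of $k$ cells, $j$ of which contain a marked point. Then $j\le m_R$ and $k\le j+e_R$, and $U_R$ contains at most $k+e_R$ of the points $X_i'$. Apply Lemma 3 to the sequence of points $X_i'$ that fall in $R$, with $s=u_R$ and $t=2\log n_R$. By the Borel–Cantelli lemma, a.s. for all large $n$ and all $\pi$,

$$\frac{n_R}{p_R}\mu'(U_R)\le(d-1+\varepsilon)m_R\log\frac1{u_R}+C\Big(m_R+n_Ru_R+e_R\log\frac1\gamma+\log n\Big).$$

Divide by $n$, sum over $R$, and use the concavity of $u\log(1/u)$. With (8), this gives

$$\bar L\le(d-1+\varepsilon)L'\log\frac1{L'}+CL'+C\gamma\log\frac1\gamma\quad\text{a.s.}$$

The constant does not depend on $\gamma$, and (i) follows as $\gamma\to0$.

For (ii), cut $Q$ into congruent cubes of diameter at most $\delta$. Call $X_i$ a 1-point or a 0-point according to its label. Almost surely, every cube eventually contains a 1-point. Cut each cube perpendicularly to the first axis through each of its 1-points except the rightmost, and assign each cut to the box on its left. Every box then contains exactly one 1-point.

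In each box, choose a slab through the 1-point that is free of 0-points. At most two convex pieces remain. Join a piece to the slab if it contains no point. Otherwise, slice it into cells with one point each. The result is a tree partition in $\Pi_n(\delta)$.

Let $V_n$ be the supremum of the total volume of such slabs, and set $V_n=0$ if some cube has no 1-point. The rule decides 1 on the slabs, so $\sup_\pi L(\pi)\ge(1-u)V_n$. Slabs with rational equations suffice in the definition of $V_n$, which is therefore measurable.

Let $\psi(m)$ be the infimum, over $z\in Q$, of the expected largest volume of a slab through $z$ that is free of $m$ uniform points. By Lemma 4(iii),

$$\psi(m)\ge(d-1-o(1))\frac{\log m}{m}\quad\text{as }m\to\infty.$$

Given the 1-points and the numbers of 0-points in the boxes, the 0-points are independent and uniform in their boxes. By affine invariance, $\mathbf EV_n\ge\mathbf E\psi(Z_n)-o(1)$, where $Z_n$ is the number of 0-points in the box containing an independent uniform point $X$.

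The labels are independent of the positions. So the numbers of 0-points met before the first 1-point, to the left and to the right of $X$ in its cube, converge in law to independent geometric variables. By Fatou's lemma,

$$\liminf_n\mathbf EV_n\ge\sum_{m\ge0}(m+1)u^2(1-u)^m\psi(m)\ge(d-1-o(1))\,u\log\frac1u\quad\text{as }u\to0.$$

Here we used $\sum_{m\ge1}u(1-u)^m\log m\sim\log(1/u)$. The bound does not depend on $\delta$.

Finally, $V_n$ is a symmetric function of the first $n$ pairs, and $0\le V_n\le1$. By the Hewitt–Savage zero-one law, $\limsup V_n$ is a.s. constant. By Fatou's lemma, this constant is at least $\limsup\mathbf EV_n$. This proves (ii). ∎

## 4. REFINEMENTS

For bounded functions, the uniform law in Theorem 1 can be replaced by any law with a density.

**Lemma 5.** *If $\mu$ has a density on $R^d$ and $f$ is bounded, then (1) holds. For a singular nonatomic $\mu$, it can fail even when $f$ is an indicator.*

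**Proof of Lemma 5.**

If $f$ is an indicator and $Y=f(X)$, then $L^*=0$ and $L(\pi)=J(f,\pi)$. So (1) follows from Theorem 2. It extends to simple functions by the triangle inequality, and to bounded functions by uniform approximation.

Now let $\mu$ be uniform on a circle. Let $f$ be the indicator of a dense open subset $G$ of the circle with $\mu(G)<\frac12$. Divide the circle into short half-open arcs of diameter at most $\delta$. Almost surely, each arc eventually contains an observation in $G$. Give one such observation the convex hull of its arc with the other observations removed. This set is convex, since the removed points are extreme. Give the other observations singleton cells. Then $I(\pi)=1$, while $I<\frac12$. ∎

Our last result shows that the exponent $d$ in Lemmas 1–3 cannot be lowered. Let $V_{nk}$ be the supremum of the total volume of $k$ disjoint convex subsets of $Q$ that are free of $n$ independent uniform points. Rational polytopes suffice here, so $V_{nk}$ is measurable. The largest single free convex set is studied by Peres and Yang (2026), who also use finite families of inner approximations. We claim nothing new for bounded $k$. The point is that $k$ may grow at any rate $o(n)$.

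**Theorem 3.** *If $k=k_n\ge1$ and $k/n\to0$, then*

$$\frac{nV_{nk}}{k\log(n/k)}\to d\quad\text{in probability.}$$

**Proof of Theorem 3.**

For the upper bound, use (5) with $N(U)=j=0$, $s=k/n$ and $t=k\sqrt{\log(n/k)}$.

For the lower bound, fix $0<\varepsilon<1$, cut $Q$ into $k$ congruent boxes, and put $m=\lceil(1+\varepsilon)n/k\rceil$. With probability tending to 1, a given box contains at most $m$ points. By Lemma 4(iii), it then contains a free slab of volume $(d-\varepsilon)(\log m)/(mk)$, again with probability tending to 1. By Markov's inequality, the proportion of boxes without such a slab tends to 0 in probability. Adding the volumes of the slabs and letting $\varepsilon\to0$ completes the proof. ∎
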